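# Agnostic Learning of Sparse Disjunctions Beyond the Winnow Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free agnostic learning of disjunctions with $r$ relevant variables out of $n$. Winnow achieves error $O(r)\cdot\mathrm{OPT}+\varepsilon$ in polynomial time, and Awasthi, Blum and Sheffet asked whether the factor can be made sublinear in $r$. We show that it can at every polynomial sparsity. For each $\beta>0$ there are a constant $c>0$ and a polynomial-time learner with error $O(r^{1-c})\cdot\mathrm{OPT}+\varepsilon$ whenever $r\ge n^\beta$. Earlier bounds gave such a saving only for $\beta>1/3$. We also obtain a factor $o(r)$ in polynomial time for $r\ge 2^{(\log n)^\gamma}$, for any fixed $\gamma>0$. The proof shows that an accurate disjunction forces one of polynomially many explicit tests to correlate with the label. Whether a single constant $c$ works for all sparsities remains open.

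## 1 Introduction

A disjunction predicts the positive class as soon as one of its features is present. Such rules are easy to learn from clean data. In the *agnostic* model (Kearns et al., 1994) the labels are arbitrary, and the learner is compared with the best rule in the class. Write $\mathrm{OPT}_r$ for the smallest error of a disjunction of at most $r$ literals over $n$ variables. A learner has *ratio* $\rho$ if it returns a classifier with error at most $\rho\cdot\mathrm{OPT}_r+\varepsilon$. The classifier need not be a disjunction.

The Winnow algorithm has ratio $O(r)$ (Littlestone, 1988, 1991). The factor $r$ has a simple source. A positive example may contain just one relevant feature, while a mislabelled negative example may contain all $r$ of them. A $1/r$ fraction of errors can therefore remove the correlation between the label and every individual feature.

Awasthi et al. (2010) obtained ratio $O(n^{1/3+\alpha})$ for every $\alpha>0$. They asked whether the dependence on the number of relevant variables can be improved too, for example to $O(r^{0.9})$. To our knowledge, $O(r)$ has remained the best published polynomial-time ratio throughout the range $r\le n^{1/3}$.

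In this work, we break the linear bound for $r=n^\beta$ with arbitrarily small $\beta$, and for much sparser targets as well. Errors that cancel $r$ features at once force these features to occur together. Our learner exposes such errors by counting how many of a feature's frequent companions an example contains. Irrelevant features can disguise these counts, but we prove that a complete disguise takes more features than are available.

### 1.1 Related Work

Auer and Warmuth (1998) analyse Winnow in terms of attribute errors, and one wrong label can cost up to $r$ of these. Blum (1998) asked for sublinear ratios in the online model. In terms of the dimension, the algorithm of Peleg (2007) gives ratio $\tilde O(\sqrt n)$.

The work closest to ours is that of Awasthi et al. (2010). They observe that, unless a single variable is already predictive, the mislabelled negatives must contain many relevant variables. They build weak hypotheses by thresholding the overlap of an example with a chosen set of variables, and then apply boosting. We use this observation and this general form of hypothesis. Our choice of the sets and its analysis are different.

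Error $\mathrm{OPT}+\varepsilon$ is achievable in time $2^{\tilde O(\sqrt n)}$ by polynomial regression (Kalai et al., 2008), and in time $2^{\tilde O(n^{1/3})}$ by the algorithms of Diakonikolas et al. (2025) and Chen et al. (2025). Diakonikolas et al. also give a trade-off between ratio and running time in terms of $n$. Polynomial time is unlikely for error $\mathrm{OPT}+\varepsilon$ (Daniely and Shalev-Shwartz, 2016). If the output must be a halfspace, even weak learning is NP-hard (Feldman et al., 2012).

Our proof borrows three standard techniques. We look for a scale of slow growth, as in region growing (Awerbuch, 1985; Leighton and Rao, 1999). We pass to the neighbourhood of a vertex chosen by averaging, as in dependent random choice (Fox and Sudakov, 2011). Finally, we boost with bounded weights (Servedio, 2003; Kalai and Kanade, 2009; Feldman, 2010). We prove every step that we need.

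### 1.2 Contribution

All logarithms are to base two.

1. For every integer $t\ge1$, Theorem 3.1 gives a learner that runs in time $n^{O(t)}\,\mathrm{poly}(1/\varepsilon)$ and has ratio
$$
O(\log^2 n)\cdot r^{\,1-c_t(r)},\qquad c_t(r):=8^{-(t+2)}\left(\frac{\log r}{\log 2n}\right)^{1/t}, \tag{1}
$$
for all $r$ simultaneously. It makes no assumption on the distribution or the labels.
2. For every fixed $\beta>0$, this yields ratio $O(r^{1-c})$ in polynomial time when $r\ge n^\beta$. Here $c=2^{-O(1+\sqrt{\log(1/\beta)})}$, which decays more slowly than any power of $\beta$.
3. For all fixed $\gamma,\kappa\in(0,1)$, it yields ratio $O\big(r/2^{(\log r)^{1-\kappa}}\big)$ in polynomial time when $r\ge2^{(\log n)^\gamma}$.

This settles whether a polynomial saving over Winnow is possible at each polynomial sparsity. It falls short of the strongest form of the question, which asks for one exponent, such as $0.9$, for all $r$ and $n$.

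## 2 Theoretical Framework

We treat the $N=2n$ literals as *features* and identify an input with the set $x\subseteq[N]$ of literals that it satisfies. A disjunction is then a set $S\subseteq[N]$, and it predicts $+1$ exactly when $x\cap S\neq\emptyset$.

In this section the data are two finitely supported measures $\mu_+$ and $\mu_-$, which hold the weights of the positive and the negative examples. Let $\mu=\mu_++\mu_-$ and let $X$ be its support. We write
$$
A_j=\{x\in X: j\in x\},\qquad A_S=\bigcup_{j\in S}A_j .
$$

### 2.1 Bias and Concentrated Errors

**Definition 2.1 (Bias).** The *bias* of a set $E\subseteq X$ is $\mu_+(E)-\mu_-(E)$.

We call the sets whose bias the learner examines *tests*. A test of noticeable bias can be used for boosting. We therefore want a small family of tests with the following property: if none of them is biased, then $\mu(A_S)$ is much smaller than $r\,\mu_-(A_S)$ for every $S$ of size $r$. The sets $A_j$ alone do not have this property.

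**Example 2.2.** Let $|S|=r>2$. Give positive mass $\eta$ to each singleton $\{j\}$ with $j\in S$. Give negative mass $\eta$ to the example $S$ and negative mass $(r-1)\eta$ to the empty set. Then $X$ and every $A_j$ have bias zero, although $\mu_-(A_S)=\eta$ and $\mu(A_S)=(r+1)\eta$.

In this example the other features of $S$ occur frequently within $A_j$. After deleting the examples that contain many of these companions, only positives are left. We next turn this operation into a general procedure.

### 2.2 Peeling and Pools

Fix a real number $\eta>0$ and integers $t\ge1$ and $m,\ell\ge2$. Define
$$
\ell_p=\ell^{8^p},\qquad \sigma_0=1,\qquad \sigma_{p+1}=\sigma_p\,\ell_p^{-6m},\qquad \theta_{p,i}=\eta\,\sigma_p\,\ell_p^{-2-3i}\quad(0\le i\le m),
$$
and let $Q=m(\lfloor\log N\rfloor+1)$.

Companions are drawn from sets of features that we call *pools*. Every pool has a depth. The only pool of depth $0$ is
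$$
\mathcal C_0=\{b\in[N]:\mu(A_b)\le3\eta\}.
$$

**Definition 2.3 (Companions and Degree).** Let $\mathcal C$ be a pool of depth $p$ and let $P\subseteq X$. For $0\le i\le m$, the *companions* and the *degree* of $P$ at level $i$ are
$$
F_i(P)=\{b\in\mathcal C:\mu(P\cap A_b)\ge\theta_{p,i}\},\qquad D_i(P)=\max_{x\in P}|x\cap F_i(P)|,
$$
with $D_i(\emptyset)=0$.

The thresholds decrease with $i$, so $D_0(P)\le\dots\le D_m(P)\le|\mathcal C|$. Algorithm 1 repeatedly finds the level at which the degree grows least and deletes the examples of high degree at that level.

> **Algorithm 1: Peeling**
>
> **Input:** a pool $\mathcal C$ of depth $p<t$ and a feature $j\in[N]$.
>
> Set $P\leftarrow A_j$. While $D_0(P)\ge1$, perform the following round:
>
> 1. Let $i\in\{0,\dots,m-1\}$ be the first minimiser of $D_{i+1}(P)/D_i(P)$.
> 2. Output the tests $P\cap A_b$ for all $b\in F_i(P)$.
> 3. Output $F_{i+1}(P)$ as a pool of depth $p+1$.
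> 4. Set $P\leftarrow\{x\in P:|x\cap F_i(P)|\le D_i(P)/2\}$.

We run Algorithm 1 for every feature and every pool of depth less than $t$. Let $\mathcal T(\eta,\ell,m,t)$ consist of $X$, all sets $A_j$, and all tests output by these runs. Note that every pool is a subset of $\mathcal C_0$.

**Lemma 2.4.** *Algorithm 1 stops after at most $Q$ rounds. For every $P\subseteq A_j$ and $0\le i\le m$,*
$$
|F_i(P)|\le D_i(P)\,\mu(A_j)/\theta_{p,i}.
$$

The proof is in Appendix B.1. By the lemma there are at most $(NQ)^p$ pools of depth $p$, and each produces at most $N^2Q$ tests.

### 2.3 Witnesses and the Coverage Bound

We can now state the structural result behind our learner.

**Theorem 2.5 (Coverage Bound).** *Let $|S|\le r\le N$, and suppose that*

1. *$\ell\ge\max\{576,2Q\}$ and $r>N^{1/m^t}\,\ell^{\,4m8^t}$,*
2. *$\mu_-(A_S)\le\eta$,*
3. *every test in $\mathcal T(\eta,\ell,m,t)$ has bias at most $\eta/(3N)$.*

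*Then $\mu(A_S)\le4r\eta/\ell$.*

The proof is given in Appendix B.4. It tracks many disjoint groups of examples, each of which contains a noticeable share of one common pool.

**Definition 2.6 (Witness).** A *witness of depth $p$ and range $R$* consists of a nonempty pool $\mathcal C$ of depth $p$, a set $J\subseteq S$, and sets $L_j\subseteq A_j$ and $\Gamma_j\subseteq\mathcal C$ for $j\in J$, such that

- $|J|\ge r/\ell_p$,
- the sets $L_j$ are pairwise disjoint and $\mu(L_j)\ge\eta/\ell_p$,
- every $x\in L_j$ satisfies $|x\cap\Gamma_j|\ge\max\{\sigma_p|\Gamma_j|,\ |\mathcal C|/R\}$.

Witnesses appear only in the analysis. If the conclusion of Theorem 2.5 fails, then the choice $\Gamma_j=\{j\}$ gives a witness of depth $0$ and range $N$. The main step reduces the range to roughly its $m$-th root.

**Lemma 2.7 (Contraction).** *Under the hypotheses of Theorem 2.5, if there is a witness of depth $p<t$ and range $R$, then there is a witness of depth $p+1$ and range $R^{1/m}/\sigma_{p+1}$.*

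On the other hand, the range cannot become small, because the features in a pool are rare.

**Lemma 2.8.** *If there is a witness of depth $p$ and range $R$, then $r\le3\ell_p^2R$.*

We prove these lemmas in Appendices B.2 and B.3.

## 3 Algorithmic Implementation

We combine the tests by boosting. Assume without loss of generality that $1/\varepsilon$ is an integer, and set
$$
\lambda=\lceil\log N\rceil,\qquad K=576\lambda^2,\qquad \eta_0=\frac{\varepsilon}{21KN},\qquad \zeta=\frac{\eta_0}{3N}.
$$
We call a triple $(\eta,\ell,m)$ *admissible* if $\eta=2^k\eta_0\le2$ for an integer $k\ge0$, and $\ell,m$ are integers with
$$
2\le m\le4\lambda,\qquad \ell\ge K,\qquad \ell^{\,m8^t}\le N.
$$
The learner tries all admissible triples, so it needs to know neither $r$ nor $\mathrm{OPT}_r$.

Every test is defined by conditions of the forms "$j\in x$" and "$|x\cap F|\le u$". We store these conditions, which lets us evaluate the test on inputs outside the sample.

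> **Algorithm 2: Learning with Peeled Tests**
>
> **Input:** a sample $(x_1,y_1),\dots,(x_M,y_M)$ with labels in $\{-1,1\}$, and parameters $t,\varepsilon$.
>
> Set $g\leftarrow0$ and repeat:
>
> 1. Let $w_e=\min\{1,\max\{0,1-y_eg(x_e)\}\}$ and $\mu_\pm(E)=\frac1M\sum_{e:\,x_e\in E,\ y_e=\pm1}w_e$.
> 2. Compute the tests $X$, $A_1,\dots,A_N$, and $\mathcal T(\eta,\ell,m,t)$ for all admissible triples.
> 3. If every test has bias in $[-\zeta,\zeta]$, return $h=\operatorname{sign}(g)$, where $\operatorname{sign}(0)=1$.
> 4. Otherwise take a test $E$ whose bias lies outside this interval. Let $\tau$ be the sign of its bias and set $g\leftarrow g+\tau\zeta\mathbf 1_E$.

**Theorem 3.1.** *Let $n\ge2$, $t\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Let $\mathcal D$ be any distribution on $\{0,1\}^n\times\{-1,1\}$. Given $M=\mathrm{poly}(n,1/\varepsilon)\log(1/\delta)$ independent examples from $\mathcal D$, Algorithm 2 runs in time $n^{O(t)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, its output satisfies*
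$$
\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]\ \le\ 14K\,r^{\,1-c_t(r)}\cdot\mathrm{OPT}_r+\varepsilon\qquad\text{for all integers }2\le r\le2n,
$$
*where $K=O(\log^2n)$ and $c_t(r)$ is defined in (1).*

The proof is in Appendix B.5.

### 3.1 Consequences for Sparse Targets

Choosing a constant depth $t$ gives the bounds announced in the introduction.

**Corollary 3.2.** *The following ratios are achievable in polynomial time. The implied constants and the degree of the polynomial depend only on the fixed parameters.*

1. *Fix $\beta\in(0,1]$. For all $r\ge n^\beta$, the ratio is $O(r^{1-c})$ with $c=2^{-4\lceil\sqrt{\log(2/\beta)}\rceil-7}$.*
2. *Fix $\gamma,\kappa\in(0,1)$. For all $r\ge2^{(\log n)^\gamma}$, the ratio is $O\big(r/2^{(\log r)^{1-\kappa}}\big)$.*
3. *Fix $k\in\mathbb N$ and $\beta\in(0,1]$. For $k$-DNF formulas with at most $r$ terms, where $r\ge n^\beta$, the ratio is $O(r^{1-c})$ with $c=2^{-O(1+\sqrt{\log(k/\beta)})}$.*

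We verify the parameters in Appendix B.6. Negating the labels gives the same results for conjunctions and for $k$-CNF formulas.

## 4 Discussion and Limitations

Our saving depends on $\log r/\log n$ because the range of a witness starts at $N$ and must be brought below $r$. Each contraction loses part of the target and part of the mass, so only a limited number of them is affordable. A universal exponent would need an argument whose losses do not depend on the initial range. In particular, we obtain no improvement over Winnow when $r$ is polylogarithmic in $n$.

We have not optimised the constants, and the saving in the exponent is small. The result concerns what is possible in polynomial time and does not suggest a practical replacement for Winnow. For $r$ well above $n^{1/3}$, the bound of Awasthi et al. (2010) remains better.

Winnow also has properties that our learner lacks. It works online, it returns a halfspace, and its sample size is logarithmic in $n$. Our learner needs polynomially many independent examples and returns a weighted vote of more complex tests. The online question of Blum (1998) is not addressed here.

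## 5 Conclusion

We have shown that the linear dependence on the number of relevant variables can be beaten in polynomial time, by a polynomial factor at every polynomial sparsity. The concentration of errors that hides individual features also creates frequent companions, and peeling by companion counts exposes it. The remaining challenge is to make the exponent independent of the dimension.

---

# Supplementary Material

## A Conceptual Overview

This section is informal and is not used in the proofs.

Suppose that no test is biased and that $S$ covers almost $r$ times more mass than it misclassifies. Then most occurrences of relevant features on negative examples lie in *crowded* examples, which contain a sizeable share of $S$.

Take a relevant feature $j$ and one of its companions $b$. The examples containing both have no bias, so many of them are negative, and these are typically crowded. Hence $b$ also occurs with many other relevant features, at a somewhat lower frequency. By averaging, the companions of a single relevant feature $k$ at level $i+1$ include a sizeable share of the level-$i$ companions of many relevant features.

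This helps only if the companion set of $k$ is not much larger than the sets it captures. Peeling secures this by choosing a level of slow growth. It also makes the degrees comparable across examples, which keeps the few uncrowded negatives from dominating the count. The companions of $k$ then form a new pool of much smaller range. The learner does not know $k$, but it can try every feature.

After a few repetitions, a large mass of examples each contains a noticeable share of one pool. Some feature in that pool must then be common, whereas pools consist of rare features.

## B Theoretical Details

We repeatedly use the identity
$$
\sum_{b\in F}\mu(P\cap A_b)=\int_P|x\cap F|\,d\mu \tag{2}
$$
and its analogue for $\mu_-$.

### B.1 Peeling

**Proof of Lemma 2.4.** As $P$ shrinks, every set $F_i(P)$ shrinks, so no degree $D_i(P)$ increases. In a round that selects level $i$, we have $1\le D_i(P)\le N$, and step 4 reduces this degree by a factor of at least two. Each of the $m$ levels is therefore selected at most $\lfloor\log N\rfloor+1$ times.

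For the second claim, (2) gives
$$
\theta_{p,i}\,|F_i(P)|\le\int_P|x\cap F_i(P)|\,d\mu\le D_i(P)\,\mu(A_j).\qquad\square
$$

### B.2 Contraction of the Range

We first record two consequences of the hypotheses of Theorem 2.5. For $j\in S$ we have $\mu_-(A_j)\le\eta$, and $A_j$ is a test. Hence
$$
\mu(A_j)\le2\mu_-(A_j)+\frac{\eta}{3N}\le3\eta\qquad\text{for all }j\in S. \tag{3}
$$

Next, $\sigma_t=\ell^{-6m(8^t-1)/7}\ge\ell^{-m8^t}\ge1/N$, where the last step uses hypothesis 1 and $r\le N$. For $p<t$ and $i\le m$ it follows that $\theta_{p,i}\ge\eta\sigma_{p+1}\ge\eta/N$. Every test $E$ output by Algorithm 1 thus has $\mu(E)\ge\eta/N$, and so
$$
\mu_-(E)\ge\frac12\Big(\mu(E)-\frac{\eta}{3N}\Big)\ge\frac{\mu(E)}3. \tag{4}
$$

**Proof of Lemma 2.7.** Let $\mathcal C$, $J$, $(L_j)$ and $(\Gamma_j)$ form the given witness. We abbreviate $a=\ell_p$, $\sigma=\sigma_p$ and $\theta_i=\theta_{p,i}$. Then
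$$
a\ge\max\{576,2Q\},\qquad\theta_0=\eta\sigma/a^2,\qquad\theta_{i+1}=\theta_i/a^3.
$$
Companions and degrees refer to the pool $\mathcal C$.

*Step 1: a round of slow growth for each feature.* Fix $j\in J$ and consider Algorithm 1 on $(\mathcal C,j)$. Call a value of $P$ *early* if $\mu(P\cap L_j)\ge\mu(L_j)/2$. The initial value $A_j$ is early.

Let $P$ be early and put $B=P\cap L_j$. Since $\mu(B)\ge\eta/(2a)$ and $a\ge4$, we have $\theta_0\le\sigma\mu(B)/2$. By (2), the definition of $F_0(P)$ and the witness property,
$$
\int_B|x\cap(\Gamma_j\setminus F_0(P))|\,d\mu\ \le\ \theta_0|\Gamma_j|\ \le\ \frac12\sigma|\Gamma_j|\,\mu(B)\ \le\ \frac12\int_B|x\cap\Gamma_j|\,d\mu .
$$
Consequently,
$$
\int_B|x\cap F_0(P)|\,d\mu\ \ge\ \frac12\int_B|x\cap\Gamma_j|\,d\mu\ \ge\ \frac{|\mathcal C|}{2R}\,\mu(B).
$$
Thus $D_0(P)\ge|\mathcal C|/(2R)>0$. As $D_0(P)$ is an integer, the algorithm does not stop at $P$. Since $D_m(P)\le|\mathcal C|$, the level $i$ that it selects satisfies
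$$
\frac{D_{i+1}(P)}{D_i(P)}\le\left(\frac{D_m(P)}{D_0(P)}\right)^{1/m}\le2R^{1/m}. \tag{5}
$$

The algorithm stops within $Q$ rounds, so the rounds with early $P$ together delete more than half the mass of $L_j$. One of them deletes a subset $L_j'\subseteq L_j$ with
$$
\mu(L_j')\ge\frac{\mu(L_j)}{2Q}\ge\frac{\eta}{a^2}.
$$
Let $P_j$ be the value of $P$ at the start of that round, and let $i_j$ be the level selected in it. Note that $L_j'\subseteq P_j\subseteq A_j$.

*Step 2: a common level and degree.* The pair $\big(i_j,\lfloor\log D_{i_j}(P_j)\rfloor\big)$ takes at most $Q$ values. Hence there are a level $i$, a number $s\ge1$ and a set $J'\subseteq J$ of size
$$
q:=|J'|\ge\frac{r}{aQ}\ge\frac r{a^2}
$$
such that $i_j=i$ and $s\le D_i(P_j)<2s$ for all $j\in J'$. Put $G_j=F_i(P_j)$. By the definition of the degree and the deletion rule,
$$
|x\cap G_j|<2s\ \text{ for }x\in P_j,\qquad|x\cap G_j|>s/2\ \text{ for }x\in L_j'. \tag{6}
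$$
Lemma 2.4, (3) and (5) give, for all $j\in J'$,
$$
|G_j|\le\frac{6s\eta}{\theta_m},\qquad|F_{i+1}(P_j)|\le\frac{12R^{1/m}s\eta}{\theta_m}. \tag{7}
$$
We write $W=\sum_{j\in J'}\mu(L_j')$, so that $W\ge q\eta/a^2$.

*Step 3: many companions meet crowded examples.* Define
$$
\nu(x)=|\{k\in J':x\in P_k\}|,\qquad T=\frac{q}{48a^2},\qquad Z=\{x\in X:\nu(x)<T\}.
$$
The function $\nu$ vanishes outside $A_S$. Therefore
$$
\sum_{j\in J'}\mu_-(P_j\cap Z)=\int_Z\nu\,d\mu_-\le T\mu_-(A_S)\le T\eta. \tag{8}
$$

Consider the pairs $(j,b)$ with $j\in J'$ and $b\in G_j$. For each of them, $E_{j,b}=P_j\cap A_b$ is a test output by Algorithm 1, and $\mu(E_{j,b})\ge\theta_i$. We give the pair the weight
$$
\omega(j,b)=\mu(L_j'\cap A_b)\le\mu(E_{j,b}).
$$
By (2) and (6), the total weight is at least $Ws/2$.

Call a pair *good* if $\mu(E_{j,b}\setminus Z)\ge\mu(E_{j,b})/6$, and *bad* otherwise. For a bad pair, (4) implies
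$$
\mu_-(E_{j,b}\cap Z)\ \ge\ \mu_-(E_{j,b})-\mu(E_{j,b}\setminus Z)\ \ge\ \frac{\mu(E_{j,b})}6\ \ge\ \frac{\omega(j,b)}6.
$$
By (2), (6) and (8), the bad pairs have total weight at most
$$
6\sum_{j\in J'}\int_{P_j\cap Z}|x\cap G_j|\,d\mu_-\ \le\ 12sT\eta\ =\ \frac{sq\eta}{4a^2}\ \le\ \frac{Ws}4.
$$
The good pairs thus have total weight at least $Ws/4$.

*Step 4: one pool captures many good pairs.* Let $(j,b)$ be good and write $E=E_{j,b}$. Then
$$
\sum_{k\in J'}\mu(P_k\cap E)=\int_E\nu\,d\mu\ \ge\ \frac{T\mu(E)}6=\frac{q\,\mu(E)}{288a^2}.
$$
The terms smaller than $\mu(E)/(576a^2)$ sum to at most half of this lower bound, and no term exceeds $\mu(E)$. So at least $q/(576a^2)\ge q/a^3$ indices $k\in J'$ satisfy
$$
\mu(P_k\cap A_b)\ \ge\ \mu(P_k\cap E)\ \ge\ \frac{\mu(E)}{576a^2}\ \ge\ \frac{\theta_i}{a^3}=\theta_{i+1}.
$$
For each of these indices, $b\in F_{i+1}(P_k)$.

We now average over $k\in J'$. For some $k$, the good pairs with $b\in F_{i+1}(P_k)$ have total weight at least $Ws/(4a^3)$. Fix this $k$ and set
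$$
\mathcal C'=F_{i+1}(P_k),\qquad\Gamma_j'=G_j\cap\mathcal C'.
$$
The set $\mathcal C'$ is nonempty, and Algorithm 1 outputs it as a pool of depth $p+1$. By (2),
$$
\sum_{j\in J'}\int_{L_j'}|x\cap\Gamma_j'|\,d\mu\ \ge\ \frac{Ws}{4a^3}. \tag{9}
$$

*Step 5: the new witness.* Let
$$
L_j''=\Big\{x\in L_j':|x\cap\Gamma_j'|\ge\frac{s}{8a^3}\Big\}.
$$
These sets are pairwise disjoint. The examples outside them contribute at most $Ws/(8a^3)$ to (9), and the integrand is below $2s$ by (6). Hence
$$
\sum_{j\in J'}\mu(L_j'')\ \ge\ \frac W{16a^3}\ \ge\ \frac{q\eta}{16a^5}.
$$
Let $J''$ consist of those $j\in J'$ with $\mu(L_j'')\ge\eta/(32a^5)$. The other indices contribute at most $q\eta/(32a^5)$ to this sum, and every term is at most $3\eta$ by (3). It follows that
$$
|J''|\ge\frac q{96a^5}\ge\frac r{a^8},\qquad\mu(L_j'')\ge\frac\eta{a^8}\quad\text{for }j\in J''.
$$
Since $a^8=\ell_{p+1}$, the first two conditions of Definition 2.6 hold.

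For the third condition, recall that $\theta_m=\eta\sigma a^{-3m-2}$. As $a\ge96$ and $3m+6\le6m$,
$$
\frac{\theta_m}{96a^3\eta}\ \ge\ \sigma a^{-3m-6}\ \ge\ \sigma_{p+1}.
$$
For $j\in J''$ and $x\in L_j''$, the bounds (7) now give
$$
\frac{|x\cap\Gamma_j'|}{|\Gamma_j'|}\ \ge\ \frac{\theta_m}{48a^3\eta}\ \ge\ \sigma_{p+1},\qquad
\frac{|x\cap\Gamma_j'|}{|\mathcal C'|}\ \ge\ \frac{\theta_m}{96a^3\eta\,R^{1/m}}\ \ge\ \frac{\sigma_{p+1}}{R^{1/m}}.
$$
Thus $\mathcal C'$, $J''$, $(L_j'')$ and $(\Gamma_j')$ form a witness of depth $p+1$ and range $R^{1/m}/\sigma_{p+1}$. $\square$

### B.3 Lower Bound on the Range

**Proof of Lemma 2.8.** The pool $\mathcal C$ of the witness is contained in $\mathcal C_0$, and the sets $L_j$ are disjoint. By (2),
$$
3\eta|\mathcal C|\ \ge\ \sum_{b\in\mathcal C}\mu(A_b)\ \ge\ \sum_{j\in J}\int_{L_j}|x\cap\mathcal C|\,d\mu\ \ge\ \frac r{\ell_p}\cdot\frac\eta{\ell_p}\cdot\frac{|\mathcal C|}R.
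$$
Dividing by $\eta|\mathcal C|>0$ proves the claim. $\square$

### B.4 Coverage Bound

**Proof of Theorem 2.5.** Suppose that $\mu(A_S)>4r\eta/\ell$. For $j\in S$, let $L_j$ be the set of $x\in A_S$ for which $j$ is the smallest element of $x\cap S$. These sets partition $A_S$. Let
$$
J=\{j\in S:\mu(L_j)\ge\eta/\ell\}.
$$
The sets $L_j$ with $j\notin J$ have total mass at most $r\eta/\ell$. The others have total mass more than $3r\eta/\ell$, and each has mass at most $3\eta$ by (3). Hence $|J|\ge r/\ell$.

By (3) we also have $S\subseteq\mathcal C_0$. Taking $\Gamma_j=\{j\}$ therefore gives a witness of depth $0$ and range $R_0=N$.

Lemma 2.7 yields witnesses of depths $1,\dots,t$ whose ranges satisfy $R_{p+1}=R_p^{1/m}/\sigma_{p+1}$. We claim that $R_p\le N^{1/m^p}\sigma_p^{-2}$. This holds for $p=0$. Since $m\ge2$ and $\sigma_{p+1}\le\sigma_p\le1$, the inductive step is
$$
R_{p+1}\ \le\ N^{1/m^{p+1}}\sigma_p^{-2/m}\sigma_{p+1}^{-1}\ \le\ N^{1/m^{p+1}}\sigma_{p+1}^{-2}.
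$$
Finally, we apply Lemma 2.8 at depth $t$ and use $\sigma_t\ge\ell^{-m8^t}$:
$$
r\ \le\ 3\ell^{\,2\cdot8^t}\,N^{1/m^t}\,\ell^{\,2m8^t}\ \le\ N^{1/m^t}\,\ell^{\,4m8^t}.
$$
This contradicts hypothesis 1. $\square$

### B.5 Boosting and Finite Samples

**Proof of Theorem 3.1.**

*Termination.* Define
$$
\varphi(z)=\begin{cases}\tfrac12-z,&z\le0,\\ \tfrac12(1-z)^2,&0\le z\le1,\\ 0,&z\ge1,\end{cases}\qquad\Phi(g)=\frac1M\sum_{e=1}^M\varphi\big(y_eg(x_e)\big).
$$
The derivative $\varphi'$ is $1$-Lipschitz, and $w_e=-\varphi'(y_eg(x_e))$. An update in step 4 therefore satisfies
$$
\Phi(g+\tau\zeta\mathbf 1_E)\ \le\ \Phi(g)-\zeta\,|\mu_+(E)-\mu_-(E)|+\frac{\zeta^2}2\ \le\ \Phi(g)-\frac{\zeta^2}2.
$$
Since $\Phi(0)=1/2$ and $\Phi\ge0$, there are at most $\zeta^{-2}$ updates.

There are $\mathrm{poly}(N,\log(1/\varepsilon))$ admissible triples, and each has $Q\le8\lambda^2$. By Lemma 2.4, each triple produces $N^{O(t)}$ pools and tests. They can be computed from the sample in time $N^{O(t)}\,\mathrm{poly}(M,1/\varepsilon)$. With the choice of $M$ below, this gives the stated running time.

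*Empirical error.* Let $\mu_\pm$ be the measures at termination. Fix $2\le r\le N$ and a disjunction $S$ with $|S|\le r$. Let $\hat e$ be its empirical error and write $c=c_t(r)$. As all weights are at most one,
$$
\mu_-(A_S)\le\hat e,\qquad\mu_+(X\setminus A_S)\le\hat e.
$$
Let $\eta$ be the smallest number of the form $2^k\eta_0$ with $k\ge0$ that is at least $\hat e$. Then $\eta\le\max\{\eta_0,2\hat e\}\le2$ and $\zeta\le\eta/(3N)$. We claim that
$$
\mu(A_S)\le3Kr^{1-c}\eta. \tag{10}
$$

Suppose first that $r^c<K$. The tests $A_j$ give $\mu(A_j)\le2\eta+\zeta\le3\eta$ for $j\in S$. Hence $\mu(A_S)\le3r\eta$, which implies (10).

Now suppose that $r^c\ge K$. Put
$$
\beta=\frac{\log r}{\log N},\qquad m=\big\lceil(2/\beta)^{1/t}\big\rceil,\qquad\ell=\lfloor r^c\rfloor.
$$
Then $2\le m\le4\beta^{-1/t}\le4\lambda$ and $\ell\ge K\ge\max\{576,2Q\}$. Moreover, since $c=8^{-(t+2)}\beta^{1/t}$,
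$$
N^{1/m^t}\le N^{\beta/2}=r^{1/2},\qquad\ell^{\,4m8^t}\le r^{\,16\cdot8^t\beta^{-1/t}c}=r^{1/4}.
$$
So the triple $(\eta,\ell,m)$ is admissible, and all hypotheses of Theorem 2.5 hold. The theorem gives $\mu(A_S)\le4r\eta/\ell\le8r^{1-c}\eta$, which again implies (10).

Every sample point misclassified by $h$ has $y_eg(x_e)\le0$ and thus weight one. The test $X$ has bias at least $-\zeta$. The empirical error of $h$ is therefore at most
$$
\begin{aligned}
\mu(X)&\le2\mu_+(X)+\zeta\\
&\le2\hat e+2\mu(A_S)+\zeta\\
&\le2\hat e+6Kr^{1-c}(2\hat e+\eta_0)+\zeta\\
&\le14Kr^{1-c}\,\hat e+7KN\eta_0\\
&=14Kr^{1-c}\,\hat e+\varepsilon/3 .
\end{aligned} \tag{11}
$$

*Generalisation.* A test is specified by at most two features and at most $8\lambda^2$ conditions $|x\cap F|\le u$, where $F\subseteq[N]$ and $u$ may be taken in $\{0,\dots,N\}$. This takes $O(N\lambda^2)$ bits. The output $h$ is specified by at most $\zeta^{-2}$ signed tests. It thus lies in a class $\mathcal H$ that does not depend on the sample and satisfies $\log|\mathcal H|=O(N\lambda^2\zeta^{-2})$.

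Let $\xi=\varepsilon/(42KN)$. By Hoeffding's inequality and a union bound, a sample of size
$$
M=O\big(\xi^{-2}(N\lambda^2\zeta^{-2}+\log(1/\delta))\big)
$$
suffices for the following to hold with probability at least $1-\delta$: the empirical and true errors differ by at most $\xi$ for every member of $\mathcal H$ and for all $2^N$ disjunctions.

On this event, for each $r$ we apply (11) to a disjunction that attains $\mathrm{OPT}_r$. This gives
$$
\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]\ \le\ 14Kr^{1-c}(\mathrm{OPT}_r+\xi)+\frac\varepsilon3+\xi\ \le\ 14Kr^{1-c}\,\mathrm{OPT}_r+\varepsilon.\qquad\square
$$

### B.6 Choice of the Depth

**Proof of Corollary 3.2.** For $n\ge2$ we have $\log2n\le2\log n$.

For part 1, take $t=\lceil\sqrt{\log(2/\beta)}\rceil$. If $r\ge n^\beta$, then
$$
c_t(r)\ \ge\ 8^{-(t+2)}(\beta/2)^{1/t}\ \ge\ 2^{-4t-6}=2c.
$$
Since $\log^2n=O(r^c)$ for fixed $\beta$, the ratio in Theorem 3.1 is $O(r^{1-c})$.

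For part 2, take $t=\lceil2/(\gamma\kappa)\rceil$. The hypothesis gives $\log2n\le2(\log r)^{1/\gamma}$, and hence
$$
c_t(r)\log r=\Omega\big((\log r)^{1-\kappa/2}\big).
$$
The factor $K$ is $2^{O(1+\log\log r)}$, so the ratio is $O\big(r/2^{(\log r)^{1-\kappa}}\big)$.

For part 3, introduce one variable for each term of at most $k$ literals. There are $n'\le(2n+1)^k\le n^{3k}$ such variables, and a $k$-DNF formula with at most $r$ terms is a disjunction of at most $\min\{r,n'\}$ of them. As $\min\{r,n'\}\ge(n')^{\beta/(3k)}$, part 1 applies with $\beta/(3k)$ in place of $\beta$. $\square$
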